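\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\title{\bf A short proof of a maximal inequality for\\ dependent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lita da Silva's maximal inequality applies to integrable random variables with
arbitrary dependence, under one condition on their tails and one on an array of
weights. We prove it under the same hypotheses, with an explicit constant, from a
one-step recursion and Chebyshev's inequality.
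\end{abstract}

\section{Introduction}

For independent random variables with finite variances, Kolmogorov's inequality
\cite{Kolmogorov} controls all the sums $S_m=\sum_{j=1}^{m}(X_j-\E X_j)$,
$m\leqslant n$, by the variance of the last one:
\[
\Prob\Big\{\max_{1\leqslant m\leqslant n}\abs{S_m}>\varepsilon\Big\}
\leqslant\frac{\V(S_n)}{\varepsilon^2},\qquad \varepsilon>0 .
\]
For uncorrelated variables the bound survives with an extra factor of order
$\log^2 n$ (see \cite{Rademacher}, \cite{Menshov}, and the extensions in
\cite{Serfling}, \cite{Moricz}). This factor is an obstacle to strong laws of
large numbers (SLLN) under optimal moment conditions. Rio \cite{Rio} overcame it
by letting the truncation level depend on the length of the block being summed,
and so obtained the Marcinkiewicz--Zygmund law for pairwise independent,
identically distributed variables. Th\`anh \cite{Thanh20} extended the method to
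regularly varying norming constants. Lita da Silva \cite[Theorem~1]{Lita} then
drew from it a maximal inequality in which the dependence enters only through
covariances of truncated variables. That inequality, with its hypotheses (a) and
(b), is Theorem~\ref{thm:main} below.

The proof in \cite{Lita} rests on Rio's telescoping identity, as do the
exposition of the method in \cite{Thanh24} and its recent variational extension
in \cite{Neri}. Let $\Sigma_k(m)$ be the centred sum of the first $m$ variables
truncated at the $k$th level, and let $m_k=r^k\lfloor m/r^k\rfloor$ for an
integer $r>1$. For $m<r^{n+1}$ the identity reads
\begin{equation}\label{eq:rio}
\begin{split}
\Sigma_{n+1}(m)={}&\sum_{k=1}^{n+1}\big[\Sigma_{k-1}(m_{k-1})-\Sigma_{k-1}(m_k)\big]\\
&+\sum_{k=1}^{n+1}\big[\Sigma_k(m)-\Sigma_{k-1}(m)-\Sigma_k(m_k)+\Sigma_{k-1}(m_k)\big].
\end{split}
\end{equation}
To use it, one changes the centring of $S_m$ and locates the points $m_k$ among
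the blocks. One then removes the centring in the second sum, takes absolute
values and centres again. Finally, the maxima coming from the two sums are
estimated separately.

Our proof needs neither \eqref{eq:rio} nor these steps, because of two choices.
First, we maximize over the initial segments of \emph{all} blocks of length $r^k$,
with the variables truncated at the $k$th level. The triangle inequality compares
this maximum directly with the one for $k-1$. Secondly, we centre every truncation
of $X_j$ at the \emph{same} constant $\E X_j$. The centring then cancels when the
level changes, and it is already the right one at the top level. The outcome is
the recursion \eqref{eq:rec}, after which one union bound with Chebyshev's
inequality proves the theorem.

The block sums we use, and the coupling of block length with truncation level,
are Rio's, in the base-$r$ form of \cite{Lita}; unrolling the recursion leads to
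the same blocks as \eqref{eq:rio}. Induction on the block length is classical for
untruncated sums \cite{Serfling}, \cite{Moricz}, and the use of nonnegative
summands to pass from a partial block to a full one goes back at least to Etemadi
\cite{Etemadi}. Our contribution is the shorter argument that the two choices
above permit. It is given in Section~2, together with a version of the inequality
that needs neither (a) nor (b). Section~3 uses this version to recover a known
SLLN.

We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and
$x^-=(-x)^+$. The indicator of an event $F$ is $I_F$, the variance is $\V$, and
$X\in\mathscr{L}_p$ means $\E\abs{X}^p<\infty$. The symbol $S_m$ always denotes
the centred partial sum defined above.

\section{Maximal inequality}

We keep the notation of \cite{Lita}. For $0<L\leqslant K$ and random variables
$X,Y$, let $g_L(t)=(t\wedge L)\vee(-L)$ and
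\begin{align*}
G_{X,Y}(L)&=\mathrm{Cov}\big(g_L(X),g_L(Y)\big),\\
H_{X,Y}(L,K)&=\mathrm{Cov}\big(\abs{g_K(X)-g_L(X)},\abs{g_K(Y)-g_L(Y)}\big).
\end{align*}

\begin{theorem}\label{thm:main}
Fix an integer $r>1$, integrable random variables $X_1,X_2,\ldots$, constants
$0<b_1\leqslant b_2\leqslant\cdots$, and weights $a_{n,k}>0$
$(n\geqslant1,\ 1\leqslant k\leqslant n+1)$. Put
\[
d_{n,k}=\max_{0\leqslant h<r^{n-k+1}}\ \sum_{j=1+hr^k}^{hr^k+r^k}
\E\abs{X_j}I_{\{\abs{X_j}>b_{r^{k-1}}\}}
\]
and assume that, as $n\to\infty$,
\[
\textnormal{(a)}\quad\sum_{k=1}^{n+1}a_{n,k}=O(b_{r^n}),\qquad\qquad
\textnormal{(b)}\quad\sum_{k=1}^{n+1}d_{n,k}=o(b_{r^n}).
\]
Let $A=\sup_{n\geqslant1}b_{r^n}^{-1}\sum_{k=1}^{n+1}a_{n,k}$ and $C=32rA^2$. Then
for every $\varepsilon>0$ there exists $n_0$ such that, whenever $n\geqslant n_0$,
\begin{equation}\label{eq:main}
\begin{split}
&\Prob\Big\{\max_{1\leqslant m<r^{n+1}}\abs{S_m}>\varepsilon b_{r^n}\Big\}
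\leqslant\sum_{j=1}^{r^{n+1}-1}\Prob\{\abs{X_j}>b_{r^{n+1}}\}\\
&\quad+\frac{C}{\varepsilon^2}\sum_{k=1}^{n+1}a_{n,k}^{-2}\sum_{j=1}^{r^{n+1}}
\Big(\E X_j^2I_{\{\abs{X_j}\leqslant b_{r^k}\}}
+b_{r^k}^2\Prob\{\abs{X_j}>b_{r^{k-1}}\}\Big)\\
&\quad+\frac{C}{\varepsilon^2}\sum_{k=1}^{n+1}a_{n,k}^{-2}
\max_{1\leqslant\ell\leqslant r-1}\sum_{h=0}^{r^{n-k+1}-1}
\Bigg[\sum_{1+hr^k\leqslant i<j\leqslant hr^k+\ell r^{k-1}}
G_{X_i,X_j}(b_{r^{k-1}})\Bigg]^+\\
&\quad+\frac{C}{\varepsilon^2}\sum_{k=1}^{n+1}a_{n,k}^{-2}\sum_{h=0}^{r^{n-k+1}-1}
\Bigg[\sum_{1+hr^k\leqslant i<j\leqslant hr^k+r^k}
H_{X_i,X_j}(b_{r^{k-1}},b_{r^k})\Bigg]^+ .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Fix $n$ and put $N=r^{n+1}$. For $0\leqslant k\leqslant n+1$, cut $\{1,\ldots,N\}$
into consecutive intervals of $r^k$ integers, the \emph{$k$-blocks}. A
\emph{$k$-prefix} is an initial segment of a $k$-block, possibly empty, other than
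the whole block. Set
\[
Y_{j,k}=g_{b_{r^k}}(X_j),\qquad
T_k(J)=\sum_{j\in J}(Y_{j,k}-\E X_j),\qquad
M_k=\max_{J\text{ a $k$-prefix}}\abs{T_k(J)} .
\]
Every $0$-prefix is empty, so $M_0=0$.

\emph{The recursion.} Let $k\geqslant1$. For a $k$-block $B$, let $B_\ell$ consist
of its first $\ell r^{k-1}$ elements, and consider the $r$ sums
\[
T_{k-1}(B_1),\ \ldots,\ T_{k-1}(B_{r-1}),\qquad
R_k(B)=\sum_{j\in B}\abs{Y_{j,k}-Y_{j,k-1}} .
\]
Let $\mathscr{Z}_k$ be the list of these sums over all $k$-blocks. A $k$-prefix
$J\subset B$ is the disjoint union of some $B_\ell$, $0\leqslant\ell\leqslant r-1$,
and a $(k-1)$-prefix $J'$. Hence
\[
\abs{T_k(J)}\leqslant\abs{T_{k-1}(J)}+R_k(B)
\leqslant\abs{T_{k-1}(J')}+\abs{T_{k-1}(B_\ell)}+R_k(B),
\]
and therefore
\begin{equation}\label{eq:rec}
M_k\leqslant M_{k-1}+2\max_{Z\in\mathscr{Z}_k}\abs{Z}.
\end{equation}

\emph{The union bound.} Since
$\abs{Y_{j,k}-Y_{j,k-1}}\leqslant\abs{X_j-Y_{j,k-1}}
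\leqslant\abs{X_j}I_{\{\abs{X_j}>b_{r^{k-1}}\}}$, we have
\begin{equation}\label{eq:mean}
\abs{\E Z}\leqslant d_{n,k}\qquad(Z\in\mathscr{Z}_k).
\end{equation}
By (b), there is $n_0$ such that $\sum_kd_{n,k}\leqslant\varepsilon b_{r^n}/4$ for
$n\geqslant n_0$. Take such an $n$. If
$\abs{Z-\E Z}\leqslant\varepsilon a_{n,k}/(4A)$ for all $k$ and all
$Z\in\mathscr{Z}_k$, then \eqref{eq:rec} and \eqref{eq:mean} give
\[
M_{n+1}\leqslant2\sum_{k=1}^{n+1}\Big(d_{n,k}+\frac{\varepsilon a_{n,k}}{4A}\Big)
\leqslant\varepsilon b_{r^n}.
\]
If $\abs{X_j}\leqslant b_N$ for all $j<N$, then
$M_{n+1}=\max_{1\leqslant m<N}\abs{S_m}$. So, by Chebyshev's inequality,
\begin{equation}\label{eq:cheb}
\Prob\Big\{\max_{1\leqslant m<N}\abs{S_m}>\varepsilon b_{r^n}\Big\}
\leqslant\sum_{j=1}^{N-1}\Prob\{\abs{X_j}>b_N\}
+\frac{16A^2}{\varepsilon^2}\sum_{k=1}^{n+1}\frac{V_{n,k}}{a_{n,k}^2},
\end{equation}
where $V_{n,k}=\sum_{Z\in\mathscr{Z}_k}\V(Z)$.

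\emph{The variances.} Each index $j$ occurs in at most $r$ of the sums in
$\mathscr{Z}_k$, and both $\abs{Y_{j,k-1}}$ and $\abs{Y_{j,k}-Y_{j,k-1}}$ are at
most $\abs{Y_{j,k}}$. Expanding each variance, with $B$ ranging over the
$k$-blocks, we get
\[
V_{n,k}\leqslant r\sum_{j=1}^{N}\E Y_{j,k}^2
+2\sum_{\ell=1}^{r-1}\sum_B\sum_{\substack{i,j\in B_\ell\\ i<j}}G_{X_i,X_j}(b_{r^{k-1}})
+2\sum_B\sum_{\substack{i,j\in B\\ i<j}}H_{X_i,X_j}(b_{r^{k-1}},b_{r^k}).
\]
Here $\E Y_{j,k}^2\leqslant\E X_j^2I_{\{\abs{X_j}\leqslant b_{r^k}\}}
+b_{r^k}^2\Prob\{\abs{X_j}>b_{r^{k-1}}\}$. Bound each sum over $i<j$ by its
positive part, and the sum over $\ell$ by $r-1$ times its largest term. The three
resulting coefficients are at most $2r$, so \eqref{eq:cheb} gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The constant is written $C(r)$ in \cite{Lita}, where the proof absorbs into it the
constant implicit in (a). This dependence cannot be avoided. Let all the $X_j$
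equal one symmetric random sign, and take $b_n=n$, $\varepsilon=1/2$ and
$a_{n,k}=\lambda r^{(3n+k)/4}$ with $\lambda>0$. Then (a) and (b) hold, and $A$ is
proportional to $\lambda$. The left side of \eqref{eq:main} equals $1$, while the
right side is at most $8rC\lambda^{-2}\sum_{k=1}^{n+1}r^{(k-n)/2}$. The last sum is
bounded in $n$, so for fixed $r$ any admissible $C$ is at least of order $A^2$.
\end{remark}

The recursion does not involve the weights, and they can be left out altogether.

\begin{corollary}\label{cor:free}
Let $r>1$ be an integer, $X_1,X_2,\ldots$ integrable random variables, and
$0<b_1\leqslant b_2\leqslant\cdots$. Define $d_{n,k}$ and $V_{n,k}$ as above. Then,
for all $n\geqslant1$ and $x>0$,
\[
\Prob\Big\{\max_{1\leqslant m<r^{n+1}}\abs{S_m}>x+2\sum_{k=1}^{n+1}d_{n,k}\Big\}
\leqslant\sum_{j=1}^{r^{n+1}-1}\Prob\{\abs{X_j}>b_{r^{n+1}}\}
+\frac{4}{x^2}\Big(\sum_{k=1}^{n+1}V_{n,k}^{1/2}\Big)^2 .
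\]
\end{corollary}

\begin{proof}
Put $W_k=\max_{Z\in\mathscr{Z}_k}\abs{Z-\E Z}$, so that $\E W_k^2\leqslant V_{n,k}$.
The bounds \eqref{eq:rec} and \eqref{eq:mean} use neither (a) nor (b), and they
give $M_{n+1}\leqslant2\sum_kd_{n,k}+2\sum_kW_k$. By the inequalities of Markov and
Minkowski,
$\Prob\{2\sum_kW_k>x\}\leqslant4x^{-2}\big(\sum_kV_{n,k}^{1/2}\big)^2$. As before,
$M_{n+1}$ is the maximum in the statement unless $\abs{X_j}>b_{r^{n+1}}$ for some
$j<r^{n+1}$.
\end{proof}

\begin{remark}
Under (a) we have
$\sum_kV_{n,k}^{1/2}\leqslant Ab_{r^n}\max_k\big(V_{n,k}^{1/2}/a_{n,k}\big)$. Taking
$x=\varepsilon b_{r^n}/2$ in Corollary~\ref{cor:free} thus shows that, under (a)
and (b) and for $n\geqslant n_0$, the sum over $k$ in \eqref{eq:cheb} may be
replaced by its largest term.
\end{remark}

\section{SLLN for dependent random variables}

Theorem~\ref{thm:main} can be used unchanged wherever \cite{Lita} applies the
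maximal inequality. With Corollary~\ref{cor:free} there are, in addition, no
weights to choose. We illustrate this on a known result, \cite[Corollary~3]{Lita},
which contains Rio's law for pairwise independent, identically distributed
variables. We say that $X$ \emph{stochastically dominates} the $X_j$ if, for some
constant $D$, we have $\Prob\{\abs{X_j}>t\}\leqslant D\,\Prob\{\abs{X}>t\}$ for all
$j\geqslant1$ and $t>0$.

\begin{theorem}
Suppose that $1\leqslant p<2$ and that some $X\in\mathscr{L}_p$ stochastically
dominates $X_1,X_2,\ldots$. Suppose also that, for some constant $C_0$,
\begin{equation}\label{eq:var}
\V\Big(\sum_{j\in J}\varphi(X_j)\Big)\leqslant C_0\sum_{j\in J}\E\varphi(X_j)^2
\end{equation}
for every finite interval $J$ of positive integers and every bounded nondecreasing
function $\varphi$. Then $S_m/m^{1/p}\to0$ almost surely.
\end{theorem}

\begin{proof}
Take $r=2$ and $b_n=n^{1/p}$. Below, $c$ denotes constants depending only on $p$,
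$D$ and $C_0$. Put $\theta=2/p-1>0$ and
$u_k=2^{-\theta k}\,\E(X^2\wedge2^{2k/p})$. Summing two geometric series gives
\[
\sum_{k\geqslant1}u_k
=\E\Big(\sum_{k\geqslant1:\,2^k\leqslant\abs{X}^p}2^k
+X^2\sum_{k\geqslant1:\,2^k>\abs{X}^p}2^{-\theta k}\Big)
\leqslant c\,\E\abs{X}^p<\infty .
\]

For $0<L\leqslant K$ and $f=g_K-g_L$, the functions $g_L$, $f^+$ and $-f^-$ are
bounded and nondecreasing, and $\abs{f}=f^++f^-$. So \eqref{eq:var} applies to
$g_L$, and it holds for $\abs{f}$ with $2C_0$ in place of $C_0$. Together with
stochastic domination, this yields
\[
2^{-2n/p}V_{n,k}\leqslant3C_0\,2^{-2n/p}\sum_{j=1}^{2^{n+1}}\E Y_{j,k}^2
\leqslant c\,2^{-\theta(n-k)}u_k .
\]
By the Cauchy--Schwarz inequality,
\[
2^{-2n/p}\Big(\sum_{k=1}^{n+1}V_{n,k}^{1/2}\Big)^2
\leqslant c\sum_{k=1}^{n+1}2^{-\theta(n-k)/2}u_k ,
\]
which is summable in $n$. So is $\sum_{j<2^{n+1}}\Prob\{\abs{X_j}>2^{(n+1)/p}\}$,
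because it is at most $Du_{n+1}$. Finally,
\[
d_{n,k}\leqslant D\,2^k\,\E\abs{X}I_{\{\abs{X}^p>2^{k-1}\}}
\leqslant c\,2^{k/p}\,\E\abs{X}^pI_{\{\abs{X}^p>2^{k-1}\}} .
\]
The last expectation tends to $0$ as $k\to\infty$, so
$\sum_{k=1}^{n+1}d_{n,k}=o(2^{n/p})$. Corollary~\ref{cor:free} with
$x=\varepsilon2^{n/p}$ now gives
\[
\sum_{n=1}^{\infty}\Prob\Big\{\max_{1\leqslant m<2^{n+1}}\abs{S_m}
>2\varepsilon\,2^{n/p}\Big\}<\infty\qquad\text{for every }\varepsilon>0 .
\]
The Borel--Cantelli lemma completes the proof, since $m^{1/p}\geqslant2^{n/p}$ when
$2^n\leqslant m<2^{n+1}$.
\end{proof}

Pairwise negatively quadrant dependent sequences, and in particular pairwise
independent ones, satisfy \eqref{eq:var} with $C_0=1$. Indeed, bounded
nondecreasing functions of two distinct terms of such a sequence have nonpositive
covariance \cite{Lehmann}.

\end{document}
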